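\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cbegin}[1]{\par\noindent\rule{\linewidth}{1pt}\par\noindent\textbf{#1}\par\noindent\rule{\linewidth}{0.5pt}\par}
\newcommand{\cend}{\par\noindent\rule{\linewidth}{1pt}\par}

\begin{document}
\title{Private Information Retrieval from Nonlinear Joint MDS Codes: Beating All Linear Codes with Many Non-Colluding Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In joint MDS-coded private information retrieval (PIR), $M$ files are encoded together onto $N$ non-colluding servers. Each server stores a $1/K$ share of the data, any $K$ servers can recover all files, and a user retrieves one file without revealing which. For $K=Mt$ and a systematic placement of the files, Xu, Shi, Lan and Fang proved that the retrieval rate is at most $1-(1-\frac1M)\frac KN$. Their schemes for $N\le K+t$ and the earlier schemes of Sun and Tian attain this value, which makes it the natural candidate for the capacity when the storage code is unrestricted.

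We show that the capacity can be larger. The bound holds for every linear storage code, even when the answers are nonlinear. However, for every $M\ge2$ and every $r\in(0,1)$, we construct nonlinear MDS codes that exceed it by an explicit positive amount as $N\to\infty$ with $K/N\to r$. The codes are exactly MDS, and retrieval takes one round and has zero error. For two files and $r=2/3$ the limiting rate is above $0.678$, against $2/3$ for linear codes, and a strict gap already occurs at $(M,N,K)=(2,6,4)$. The gap we obtain decreases exponentially with $M$, and the exact capacity remains open.
\end{abstract}

\section{Introduction}
Private information retrieval (PIR), introduced by Chor \textit{et al.}~\cite{CGKS}, lets a user download one of $M$ files from $N$ servers so that no single server learns which file was requested. For large files the relevant measure is the \emph{retrieval rate}, the number of file bits obtained per downloaded bit. Its supremum is the \emph{capacity}. Sun and Jafar~\cite{SJ17} determined the capacity for replicated storage. When each file is encoded separately by an $[N,K]$ maximum distance separable (MDS) code of rate $r=K/N$, Banawan and Ulukus~\cite{BU} showed that the capacity is $\frac{1-r}{1-r^M}$.

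Sun and Tian~\cite{ST} allowed the files to be encoded jointly by an arbitrary MDS code. We write $C(M,N,K)$ for the capacity of their model. They exceeded the separate-coding capacity for $(M,N,K)=(2,nt,2t)$ with $n\ge3$ and for $(M,(M+1)t,Mt)$. In both cases their rate equals
\[
R_{\rm lin}(r)\triangleq1-\Big(1-\frac1M\Big)r .
\]
Xu, Shi, Lan and Fang~\cite{XSLF} considered systematic codes with $K=Mt$ in which each file occupies $t$ servers. They proved that $R_{\rm lin}(K/N)$ is an upper bound for these codes, and attained it for all $N\le K+t$. Their proof relies on the systematic placement, so it does not bound $C(M,N,K)$.

All of these schemes are linear. Sun and Jafar~\cite{SJ18} pointed out that nonlinear coding had given no capacity advantage in any of the PIR models they surveyed, in contrast with network coding~\cite{DFZ}. They did find an advantage in storage overhead, using a two-round scheme with vanishing error for two files on two servers. Tian, Sun and Chen~\cite{TSC} obtained such an advantage in one round and with zero error, again for two files and two servers; see also~\cite{T20,GZT}. Those codes are not MDS. Their savings come from statistical dependence among the stored data, whereas any $K$ servers of an MDS code hold exactly independent and uniform contents. Two questions therefore arise.
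\begin{itemize}
\item[(1)] Are the schemes of~\cite{ST,XSLF} optimal among all joint MDS codes?
\item[(2)] Do linear storage codes achieve the capacity of joint MDS-coded PIR?
\end{itemize}

\subsection{Contributions}
The answer to both questions is negative.
\begin{itemize}
\item[(i)] Our main result is Theorem~\ref{thm:main}. For every $M\ge2$ and $r\in(0,1)$ it gives an explicit number $R_{\rm nl}(r)>R_{\rm lin}(r)$ such that
\[
\liminf C(M,N,K)\ge R_{\rm nl}(r)\qquad\text{as }N\to\infty,\ K/N\to r .
\]
Linear storage codes cannot exceed $R_{\rm lin}(K/N)$, whatever retrieval scheme is used (Theorem~\ref{thm:lin}). So with sufficiently many servers, linear codes are suboptimal for every $M\ge2$ and every code rate in $(0,1)$.
\item[(ii)] For two files, six servers suffice. Example~\ref{ex:six} proves $C(2,6,4)>0.6673$. For these parameters the schemes of~\cite{ST,XSLF} have rate $2/3$, which is optimal among linear codes.
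\end{itemize}
Table~\ref{tab} gives some values. All our codes are exactly MDS, and all our schemes have one round, zero error and answers of fixed length. We do not determine $C(M,N,K)$, and we make no attempt to keep the file size small.

\begin{table}[h]
\centering
\caption{Retrieval rates. The last column is rounded down.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$M$&$r$&Servers&Separate coding~\cite{BU}&Bound for linear codes&Achieved here\\\hline
2&$2/3$&$N=6$&0.6000&0.6667&0.6673\\\hline
2&$2/3$&$N\to\infty$&0.6000&0.6667&0.6784\\\hline
2&$1/2$&$N\to\infty$&0.6667&0.7500&0.7536\\\hline
2&$4/5$&$N\to\infty$&0.5556&0.6000&0.6059\\\hline
3&$3/4$&$N\to\infty$&0.4324&0.5000&0.5030\\\hline
\end{tabular}
\end{table}

We start from the indicator variables of~\cite{SJ18} and the Slepian--Wolf binning of~\cite{TSC}, both extended from two files to $M$. Three further steps are needed. We turn the binned description into an exact bijection, we plant it in a larger code of any prescribed rate, and we make that code MDS with vanishing loss. The second step indexes symbols by a grid, as zigzag codes do~\cite{TWB}. The third uses piggybacking~\cite{RSR} and spreads short codes over many servers in the spirit of~\cite{AEL}.

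\subsection{Organization}
Section~\ref{sec:model} defines the model. Section~\ref{sec:ub} proves the bound for linear codes against which our schemes are compared. Section~\ref{sec:con} contains the nonlinear constructions, and Section~\ref{sec:end} concludes.

\section{System Model}\label{sec:model}
We write $[a:b]=\{a,\dots,b\}$ and $[b]=[1:b]$. The all-zero and all-one vectors are ${\bf 0}$ and ${\bf 1}$, and $|s|$ is the length of a string $s$. Throughout, $M\ge2$ and $K<N$.

\subsection{Joint MDS-Coded Distributed Storage System}
The files $W=(W_1,\dots,W_M)$ are independent and uniform on $\F_q^L$, and entropies have base $q$. Server $j\in[N]$ stores ${\bf c}_j=\Phi_j(W)\in\F_q^{\ell}$, where $\ell=ML/K$. The storage code is \emph{MDS} if any $K$ of the ${\bf c}_j$ determine $W$. It is \emph{linear} if every $\Phi_j$ is $\F_q$-linear. This is the model of~\cite{ST}. The systematic array codes of~\cite{XSLF} are linear under every storage pattern.

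\subsection{Joint MDS-Coded PIR Model}
\begin{itemize}
\item \textbf{Query phase.} To retrieve $W_\theta$, the user computes queries $Q^{(1)}_\theta,\dots,Q^{(N)}_\theta$ from $\theta$ and private randomness $\Q$ that is independent of $W$.
\item \textbf{Response phase.} Server $j$ returns $A^{(j)}_\theta$, an arbitrary function of $Q^{(j)}_\theta$ and ${\bf c}_j$. We write $A_\theta$ for the list of all answers.
\end{itemize}
A scheme must satisfy two conditions.
\begin{itemize}
\item[(1)] \emph{Correctness:} $H(W_\theta\mid A_\theta,\Q)=0$ for every $\theta$.
\item[(2)] \emph{Privacy:} for every $j$, the distribution of $Q^{(j)}_\theta$ does not depend on $\theta$.
\end{itemize}
The retrieval rate is $L/D$, where $D=\sum_jH(A^{(j)}_\theta)$ as in~\cite{XSLF}. The capacity $C(M,N,K)$ is the supremum of the rate over all $q$, $L$, MDS storage codes and schemes. In~\cite{ST}, $D$ is instead the expected total length of the answers. Our results hold under both conventions, because the upper bound uses only $D\ge H(A_\theta\mid\Q)$ and the constructions count fixed answer lengths.

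\section{An Upper Bound for Linear Storage Codes}\label{sec:ub}
In this section the storage code is linear, but it need not be MDS. We identify a subspace $B$ of linear forms in $W$ with the random variable given by their values, so that $H(B)=\dim B$. Let $V_j$ be the space stored at server $j$, and let $U_\theta$ be the space of $W_\theta$. Define
\[
f_j(B)=I(A^{(j)}_\theta;B\mid\Q)=H(A^{(j)}_\theta\mid\Q)+\dim B-H(A^{(j)}_\theta,B\mid\Q).
\]
By privacy, $f_j$ does not depend on $\theta$. It is nondecreasing, and submodularity of entropy gives
\begin{equation}\label{eq:super}
f_j(B+B')-f_j(B')\ge f_j(B)-f_j(B\cap B').
\end{equation}
We split each $V_j$ into layers by the usual Harder--Narasimhan argument~\cite{HN}.

\begin{lemma}\label{lem:hn}
There are numbers $\mu_1>\dots>\mu_h\ge0$ and chains $0=V_j^0\subseteq\dots\subseteq V_j^h=V_j$ such that, for all $i$ and $j$, both $V_j^{i-1}$ and $V_j^i$ maximize $f_j(B)-\mu_i\dim B$ over the subspaces $B\subseteq V_j$.
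\end{lemma}
\begin{proof}
Let $B$ be a maximizer for $\mu$ and $B'$ a maximizer for $\mu'<\mu$, and put $d=\dim B-\dim(B\cap B')$. By \eqref{eq:super},
\[
\mu d\le f_j(B)-f_j(B\cap B')\le f_j(B+B')-f_j(B')\le\mu'd .
\]
Hence $d=0$ and $B\subseteq B'$. The maximum is a piecewise linear function of $\mu$. Inside one piece the maximizers are nested and have equal dimension, so there is a single one, and it remains a maximizer at the ends of the piece. It is $0$ for large $\mu$ and $V_j$ for $\mu<0$. Take the $\mu_i$ to be the breakpoints of all $N$ servers.
\end{proof}

\begin{theorem}\label{thm:lin}
If the storage code is linear and $\sum_j\dim V_j\le ML/r$, then every PIR scheme on it has rate at most $R_{\rm lin}(r)$. In particular, every scheme on a linear joint MDS code has rate at most $1-(1-\frac1M)\frac KN$.
\end{theorem}
\begin{proof}
Let $Z_i=\sum_jV_j^i$. By correctness, $Z_h$ is the whole space. Put
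\[
s_i=\sum_j\dim\frac{V_j^i}{V_j^{i-1}},\qquad
u_i=\frac1M\sum_\theta\dim\frac{Z_i\cap U_\theta}{Z_{i-1}\cap U_\theta},\qquad
e_i=\frac1M\sum_\theta\dim\frac{Z_i+U_\theta}{Z_{i-1}+U_\theta}.
\]
Then $u_i+e_i=\dim(Z_i/Z_{i-1})\le s_i$, $\sum_iu_i=L$ and $\sum_ie_i=(M-1)L$.

Fix $a\in[0:h-1]$. By Lemma~\ref{lem:hn},
\begin{equation}\label{eq:up}
H(A_\theta\mid Z_a,\Q)\le\sum_j\big(f_j(V_j)-f_j(V_j^a)\big)=\sum_{i>a}\mu_is_i .
\end{equation}
Now start from $B=Z_a+U_\theta$ and add the spaces $V_j^i$ with $i>a$ one at a time, in order of increasing $i$. At each step, \eqref{eq:super} and Lemma~\ref{lem:hn} give
\[
I(A_\theta;V_j^i\mid B,\Q)\ge f_j(B+V_j^i)-f_j(B)\ge f_j(V_j^i)-f_j(B\cap V_j^i)\ge\mu_i\dim\frac{B+V_j^i}{B}.
\]
The left sides sum to $H(A_\theta\mid Z_a,W_\theta,\Q)$. By correctness, this equals $H(A_\theta\mid Z_a,\Q)-H(W_\theta\mid Z_a)$. Averaging over $\theta$ yields
\begin{equation}\label{eq:low}
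\frac1M\sum_\theta H(A_\theta\mid Z_a,\Q)\ge\sum_{i>a}(u_i+\mu_ie_i).
\end{equation}

By \eqref{eq:up} and \eqref{eq:low}, $\sum_{i>a}\big(\mu_i(s_i-e_i)-u_i\big)\ge0$ for every $a$. If $\mu_h=0$, this forces $u_h=0$, and we omit the term $u_h/\mu_h$ below. Since $1/\mu_i$ increases with $i$, summation by parts gives
\[
\sum_i\frac{u_i}{\mu_i}\le\sum_i(s_i-e_i)\le\Big(\frac Mr-M+1\Big)L .
\]
The files are independent, so $\dim Z_a\ge\sum_\theta\dim(Z_a\cap U_\theta)$. That is, $\sum_{i\le a}e_i\ge(M-1)\sum_{i\le a}u_i$ for every $a\le h$. Using \eqref{eq:low} with $a=0$, summation by parts and the Cauchy--Schwarz inequality, we get
\[
D-L\ge\sum_i\mu_ie_i\ge(M-1)\sum_i\mu_iu_i\ge\frac{(M-1)L^2}{\sum_iu_i/\mu_i}\ge\frac{(M-1)L}{M/r-M+1}.
\]
This rearranges to $L/D\le R_{\rm lin}(r)$.
\end{proof}

\section{Constructions of Nonlinear Joint MDS-Coded PIR Schemes}\label{sec:con}
From now on $q=2$. Linear operations on binary strings are performed over a sufficiently large field $\F$ of characteristic two. Lengths are always chosen to be multiples of its degree where such operations are applied.

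\subsection{The Nonlinear Seed}
For $w=(w_1,\dots,w_M)\in(\F_2^n)^M$ and a vertex $y\in\{0,1\}^M$, let $v_y(w)\in\F_2^n$ mark the positions at which the $M$ bits of $w$ equal $y$. The \emph{face} $(\theta,i)$ is the set of vertices with $y_\theta=i$. Each of the two faces in direction $\theta$ determines $w_\theta$, since
\begin{equation}\label{eq:face}
\sum_{y:\,y_\theta=1}v_y(w)=w_\theta,\qquad\sum_{y:\,y_\theta=0}v_y(w)=w_\theta+{\bf 1}.
\end{equation}
For $n=1$ and uniform $w$, the $m=2^M$ bits $v_y$ are exchangeable. Let $H_i$ be the entropy of any $i$ of them. The increments $H_i-H_{i-1}$ are nonincreasing, $H_m=M$, and $H_{m/2}=(M+1)/2$. Our gain is governed by
\[
\Delta\triangleq I(v_{\bf 0};v_{\bf 1})=2H_1-H_2=2H\big(\tfrac1m,1-\tfrac1m\big)-H\big(\tfrac1m,\tfrac1m,1-\tfrac2m\big).
\]
We have $0<\Delta<1$, because each of $v_{\bf 0},v_{\bf 1}$ can equal $1$ but they never do so together. For $M=2$, $\Delta\approx0.12256$.

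We use the Slepian--Wolf theorem in its random binning form~\cite{SW}, \cite[Sec.~15.4]{CT}. Let $(X_y)_{y\in B}$ be finitely many finite-valued random variables. Suppose that nonnegative rates $R_y$ satisfy $\sum_{y\in B'}R_y\le H(X_{B'})$ for all $B'\subseteq B$, with equality for $B'=B$. Fix $\eta>0$, take $n$ independent samples, and hash the samples of each $X_y$ to at least $n(R_y+\eta)$ bits by an independent uniformly random function. Then all samples can be decoded from the hashes with probability tending to $1$.

Binning gives a description that is only nearly bijective, and an MDS code leaves no room for slack. The next lemma removes the slack at the price of a short correction.

\begin{lemma}\label{lem:bij}
Let $\psi:\F_2^\nu\to\F_2^\nu$ take each value at most $\lambda$ times, where $\lambda$ is an integer. There are a bijection $\pi$ of $\F_2^\nu$ and a set $\mathcal D$ of size at most $\lambda^2\nu^2(\nu+1)^2$ such that $\pi(s)+\psi(s)\in\mathcal D$ for all $s$.
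\end{lemma}
\begin{proof}
Choose $J=\lambda^2\nu^2(\nu+1)$ independent uniform vectors $d_i$, and let $\omega(w)=\frac1J\sum_i|\psi^{-1}(w+d_i)|$. By Hoeffding's inequality, $|\omega(w)-1|>1/\nu$ has probability at most $2e^{-2(\nu+1)}$. So we may fix the $d_i$ with $|\omega(w)-1|\le1/\nu$ for all $w$. Let $\mathcal D$ consist of the vectors within Hamming distance one of some $d_i$.

For $Y\subseteq\F_2^\nu$ put $Z=\psi(Y)+\{d_1,\dots,d_J\}$. Since $\omega$ has total mass $2^\nu$,
\[
|Y|\le\sum_{w\in Z}\omega(w)\le|Z|+\frac{\min(|Z|,2^\nu-|Z|)}{\nu}\le|\psi(Y)+\mathcal D| .
\]
For the last step, the edge-isoperimetric inequality shows that at least $\min(|Z|,2^\nu-|Z|)$ edges of the cube leave $Z$, and each vertex has $\nu$ edges. Hall's theorem now gives $\pi$.
\end{proof}

\begin{lemma}[Seed]\label{lem:seed}
For all large $n$ there are functions of $w\in(\F_2^n)^M$, each of fixed length, as follows: \emph{primary} strings $s_y$ and \emph{secondary} strings $b_y$ for $y\in\{0,1\}^M$, two \emph{computed} strings $g_0,g_1$, a \emph{correction} $z$, and a vector $\tilde w\in(\F_2^n)^M$. They satisfy:
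\begin{itemize}
\item[(a)] $\sum_y|s_y|=Mn$, and $w\mapsto(s_y)_y$ is a bijection.
\item[(b)] $g_0$ and $g_1$ are functions of $(s_{\bf 0},s_{\bf 1})$.
\item[(c)] For every face $(\theta,i)$, the strings $z$, $g_i$ and $(s_y,b_y)_{y_\theta=i}$ determine $w+\tilde w$ and $(v_y(\tilde w))_{y_\theta=i}$. By \eqref{eq:face} they determine $w_\theta$.
\item[(d)] $\sum_y|b_y|=(1-\Delta)n+o(n)$, $|g_i|=\Delta n/2+o(n)$, and $|z|=o(n)$.
\end{itemize}
\end{lemma}
\begin{proof}
Call ${\bf 0}$ and ${\bf 1}$ the \emph{special} vertices. Each face contains exactly one of them. Set
\[
(\alpha_y,\rho_y)=\Big(\frac{H_2}2,\ H_1\Big)\ \text{ for special }y,\qquad
(\alpha_y,\rho_y)=\Big(\frac{H_m-H_2}{m-2},\ \frac{H_{m/2}-H_1}{m/2-1}\Big)\ \text{ otherwise}.
\]
Then $\sum_y\alpha_y=M$ and $\sum_y\rho_y=M+1$. Concavity of $H_i$ gives $\alpha_y\le\rho_y$. It also shows that $j$ special and $i$ other vertices have total $\alpha$-rate at most $H_j+H_{i+2}-H_2\le H_{i+j}$. If they lie in one face, their total $\rho$-rate is at most $H_j+H_{i+1}-H_1\le H_{i+j}$. So the Slepian--Wolf conditions hold for the rates $\alpha_y$ on the special pair and on the whole cube, and for the rates $\rho_y$ on every face.

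Fix $\eta>0$. Give each $v_y$ a first hash of $\lceil n(\alpha_y+\eta)\rceil$ bits and a second hash of $\lceil n(\rho_y-\alpha_y)\rceil$ bits. For large $n$ we can fix the hashes and a set $\mathcal T$ containing at least half of all inputs such that, on $\mathcal T$:
\begin{itemize}
\item the first hashes of the special vertices determine $(v_{\bf 0},v_{\bf 1})$;
\item all the first hashes together determine the input;
\item both hashes of the vertices of any face determine the $v_y$ on that face.
\end{itemize}

Write the list of first hashes as an element of $\mathcal A\times\mathcal B$, where $\mathcal A$ holds the two special hashes and $\mathcal B$ holds the rest. The image $\mathcal I$ of $\mathcal T$ has density $\gamma\ge2^{-m(\eta n+1)-1}$. Let $\mathcal A'$ be the set of $a\in\mathcal A$ whose fiber in $\mathcal I$ has density at least $\gamma/2$ in $\mathcal B$. Then $\mathcal A'$ has density at least $\gamma/2$ in $\mathcal A$.

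Choose a list of $J=\lceil\frac2\gamma(1+\ln(|\mathcal A||\mathcal B|))\rceil$ random shifts in each of $\mathcal A$ and $\mathcal B$. We have $2|\mathcal A||\mathcal B|e^{-\gamma J/2}<1$. By a union bound we can therefore fix the lists so that the following procedure succeeds for every $(a,b)\in\mathcal A\times\mathcal B$. Take the first shift $d$ with $a+d\in\mathcal A'$, and then the first shift $d'$ with $(a+d,b+d')\in\mathcal I$. Let $\psi(a,b)$ be the element of $\mathcal T$ with these first hashes. The map $\psi$ takes each value at most $J^2$ times. Since $d$ depends only on $a$, so do the strings $v_{\bf 0}$ and $v_{\bf 1}$ of $\psi(a,b)$.

Fix all but $Mn$ coordinates of $(a,b)$ to zero. Call the remaining coordinates $s=(s_y)_y$, grouped by the vertex to whose hash they belong. Apply Lemma~\ref{lem:bij} to this restriction of $\psi$. Given $w$, define $s=\pi^{-1}(w)$ and $\tilde w=\psi(s)$. Let $g_0,g_1$ be the second hashes of $v_{\bf 0}(\tilde w),v_{\bf 1}(\tilde w)$. Let $b_y$ be the second hash of $v_y(\tilde w)$ if $y$ is not special, and the empty string otherwise. Let $z$ record the positions of $d,d'$ in their lists and of $w+\tilde w$ in $\mathcal D$.

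Properties (a) and (b) hold by construction. From $s_y$ and $z$ one obtains the first hash of $v_y(\tilde w)$, and $\tilde w\in\mathcal T$, so (c) holds for every $w$. Finally, $|z|=O(\eta n+\log n)$ with a constant depending only on $M$. Letting $\eta\to0$ slowly with $n$ gives (d).
\end{proof}

Property (b) is the source of the gain. A server that holds $s_{\bf 0}$ and $s_{\bf 1}$ can send $g_0$ or $g_1$ without storing either.

\subsection{An Example with Six Servers}
\begin{example}\label{ex:six}
Let $(M,N,K)=(2,6,4)$, and call $n$ bits a \emph{unit}. Take four copies of the seed, translate their vertices by the four vectors of $\F_2^2$, and concatenate the strings at each vertex. Append the four corrections to every secondary string. The resulting \emph{module} encodes $4$ units of each file. At every vertex it has a primary string of $2$ units, a secondary string of $1-\Delta+o(1)$ units, and a computed string of $\Delta+o(1)$ units. The computed string is a function of the primary strings at that vertex and the opposite one.

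The storage code has $T+1$ stages. A stage consists of three modules, two strings $X_0,X_1$ from $W_1$, and two strings $Y_0,Y_1$ from $W_2$. These four strings have $6$ units each, so a stage encodes $24$ units of each file. Three servers are assigned to the vertices $\{00,11\}$ and three to $\{01,10\}$. For each of its two vertices $y$, the $i$th server of a triple stores the primary string of module $i$ and four coded units. Each coded unit is an $\F$-linear combination of the $18$ units formed by $X_{y_2}$, $Y_{y_1}$ and the three primary strings at $y$. We need two properties.
\begin{itemize}
\item[(P1)] Any four servers determine the stage.
\item[(P2)] On any face, the primary strings and the first three coded units of each server determine the three strings among $X_0,X_1,Y_0,Y_1$ that occur there.
\end{itemize}
Each property asks that certain square systems be invertible. A determinant is a nonzero polynomial in the coefficients if the equations can be matched one-to-one with unknowns that occur in them. The matchings are as follows.
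\begin{itemize}
\item For (P1), suppose that one triple survives completely. Match its $12$ equations at $y$ with $X_{y_2},Y_{y_1}$. Match the $4$ equations of the remaining server at each of its vertices with the $4$ missing primary units there.
\item For (P1), suppose that two servers of each triple survive. Of the $8$ equations at a vertex, match two with the missing primary units. Match the other six with $X_0,Y_0,X_1,Y_1$ at the vertices $00,01,11,10$, respectively.
\item For (P2), match six of the $9$ equations at a vertex with the string that occurs only at that vertex of the face. Match the other three with one half of the shared string.
\end{itemize}
Hence (P1) and (P2) hold simultaneously over a large field $\F$, chosen independently of $n$.

Pad the secondary strings to $1-\delta$ units, where $\delta=\Delta-o(1)$. For each stage after the first, lengthen both files by $\delta$ units. Store these extra parts under a separate $[6,4]$ MDS code, which is never queried. Also encode them with the $(M,N,K)=(2,6,2)$ code of~\cite[Sec.~3.2]{ST}. That code gives each server a share of $\delta$ units, and its PIR scheme reads one fifth of each share. In every stage after the first, add one unit to the fourth coded unit of the $i$th server at $y$. The added unit is the secondary string at $y$ of module $i$ in the preceding stage, followed by that server's share.

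Any four servers first decode the extra parts. They then decode the stages in order by (P1), subtracting the added units as they go. Every server stores one quarter of the total file length, so the code is MDS.

To retrieve $W_\theta$, the user picks one of the two faces in direction $\theta$ uniformly, and tells each server which of its vertices lies on that face. Independently, the user sends the query of the scheme of~\cite{ST}. A server sees a uniform vertex and an independent private query, so privacy holds. In each stage a server returns, for its chosen vertex:
\begin{itemize}
\item its primary string, its computed string and its first three coded units;
\item the first $1-\delta$ of its fourth coded unit, and the queried fifth of the remainder.
\end{itemize}
The last stage is downloaded completely. By (P2) the user obtains the desired $X$ or $Y$ strings and the linear parts of the fourth coded units. This exposes the secondary strings and the requested parts of the shares. Lemma~\ref{lem:seed}(c) and the scheme of~\cite{ST} then give the rest of $W_\theta$.

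Apart from the first and last, each stage yields $24+\delta$ units at a cost of $36+\frac65\delta+o(1)$ units. Letting $T,n\to\infty$ gives
\[
C(2,6,4)\ge\frac{24+\Delta}{36+\frac65\Delta}>0.6673>\frac23=R_{\rm lin}\Big(\frac46\Big).
\]
\end{example}

\subsection{Grid Codes of Every Rate}
Fix integers $0<u<k$, and put $\bar u=k-u$, $p=u/k$ and $\kappa=\bar u/u$. The elements of $\mathbb Z_k^M$ are called \emph{cells}. A \emph{diagonal} is a set $\{x+i{\bf 1}:i\in\mathbb Z_k\}$, and an \emph{arc} consists of $u$ cyclically consecutive cells of a diagonal. A \emph{$\theta$-slab} is a set $\{x:x_\theta\in J\}$, where $J$ is one of the $k$ cyclic intervals of length $u$ in $\mathbb Z_k$. A slab meets every diagonal in an arc. For a uniformly random $\theta$-slab, that arc is uniform among the $k$ arcs of the diagonal, whatever $\theta$ is.

\begin{definition}
A \emph{grid code} for $M$ files of $L$ bits gives each cell $x$ a primary string $s_x$ and a secondary string $b_x$, and gives each arc $E$ a computed string $g_E$. These are functions of $W$ with fixed lengths, possibly zero, such that:
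\begin{itemize}
\item[(G1)] $\sum_x|s_x|=ML$, and $W\mapsto(s_x)_x$ is a bijection;
\item[(G2)] $g_E$ is a function of the primary strings on the diagonal containing $E$;
\item[(G3)] the strings of the cells and arcs in any $\theta$-slab determine $W_\theta$.
\end{itemize}
Its \emph{storage} is $\sigma=\frac1L\sum_x(|s_x|+|b_x|)$, and its \emph{cost} is $\tau=p\sigma+\frac1{kL}\sum_E|g_E|$.
\end{definition}

Thus $\tau L$ is the average total length of the strings in a slab. Define
\begin{equation}\label{eq:phi}
\varphi(\kappa)=\begin{cases}\kappa-\Delta\kappa^{1-M},&\kappa\ge1,\\[3pt]
\dfrac{\kappa(1-\Delta)}{1-\Delta+\kappa\Delta},&0<\kappa<1.\end{cases}
\end{equation}
This is a continuous increasing bijection of $(0,\infty)$, and $\varphi(\kappa)<\kappa$.

Both constructions below place copies of the seed on disjoint cubes of cells, with the two special vertices of each copy on one diagonal. In both, the corrections $z$ of all copies are finally appended to every secondary string. Since $k$ is fixed, this adds $o(n)$ bits.

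\cbegin{Construction 1: Grid Code for $\kappa\ge1$}
\begin{itemize}
\item \textbf{Preparation:} Let $G=(I_u\mid I_u\mid G')$, where $G'$ is a $u\times(k-2u)$ Cauchy matrix over $\F$. Index its rows by $P=[0:u-1]$ and its columns by $\mathbb Z_k$. Any $u$ cyclically consecutive columns are independent, since they contain no unit vector twice. For an array $v$ of $n$-bit strings and a cell $x$ with $x_\theta\notin P$, define
\[
(\partial_\theta v)(x)=v(x)+\sum_{i\in P}G_{i,x_\theta}\,v(x^{\theta\to i}),
\]
where $x^{\theta\to i}$ is $x$ with its $\theta$th coordinate replaced by $i$. These operators commute. Write $F_\theta=\big(\prod_{\theta'\ne\theta}\partial_{\theta'}\big)v$.
\item \textbf{Files:} Let $\Omega_\theta$ be the set of cells whose only coordinate in $P$ is the $\theta$th. The file $W_\theta$ consists of one $n$-bit string $W_\theta(x)$ for each $x\in\Omega_\theta$. For $i\in P^M$, the cube $i+u\{0,1\}^M$ contains one cell of each $\Omega_\theta$. The corresponding $M$ strings are the input $w$ of a copy of the seed.
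\item \textbf{Array:} On each cube put $v(i+uy)=v_y(\tilde w)$, adding ${\bf 1}$ when $y={\bf 0}$. Outside the cubes, define $v$ in the following order.
\begin{enumerate}
\item If $x$ has at least two coordinates in $P$, set $v(x)={\bf 0}$.
\item If $x\in\Omega_\theta$, choose $v(x)$ so that $F_\theta(x)=W_\theta(x)$.
\item If $x$ has no coordinate in $P$, choose $v(x)$ so that $(\partial_1\cdots\partial_Mv)(x)=0$.
\end{enumerate}
In steps 2 and 3, $v(x)$ has coefficient one and all other terms are already defined.
\item \textbf{Strings:} The cell $i+uy$ receives the strings $s_y,b_y$ of its seed. The strings $g_0,g_1$ are included in $g_E$ for every arc $E$ containing the cell $i$ or $i+u{\bf 1}$, respectively. The value $v(x)$ is the primary string of a cell in step 2 and the secondary string of a cell in step 3.
\end{itemize}
\cend

\cbegin{Construction 2: Grid Code for $\kappa<1$}
\begin{itemize}
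\item \textbf{Preparation:} Let $P=[0:\bar u-1]$ and $P'=[2\bar u:k-1]$. Let $\Lambda$ be a Cauchy matrix over $\F$ with rows indexed by $P$ and columns by $P'$. Place one copy of the seed on each cube $i+\bar u\{0,1\}^M$, $i\in P^M$, and denote its strings by $s_y(i),b_y(i)$. Pad each $b_y(i)$ to a multiple of the degree of $\F$. Write $i_{-\theta}$ for $i$ with its $\theta$th coordinate deleted.
\item \textbf{Files:} The file $W_\theta$ consists of the $\theta$th inputs of all the seeds, together with one string $a_\theta(c,i_{-\theta},y)$ of length $|b_y|$ for each $c\in P'$, $i_{-\theta}\in P^{M-1}$ and $y\in\{0,1\}^M$.
\item \textbf{Strings:} The string $a_\theta(c,i_{-\theta},y)$ is included in the primary string of the cell $(i+\bar uy)^{\theta\to c}$. The cell $i+\bar uy$ has primary string $s_y(i)$ and secondary string
\begin{equation}\label{eq:mask}
b_y(i)+\sum_{\theta=1}^M\sum_{c\in P'}\Lambda_{i_\theta,c}\,a_\theta(c,i_{-\theta},y).
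\end{equation}
If an arc $E$ contains exactly one special cell of a seed, the corresponding string $g_0$ or $g_1$ is included in $g_E$.
\end{itemize}
\cend

\begin{proposition}\label{prop:grid}
Constructions 1 and 2 give grid codes. As $n\to\infty$, their storage tends to $M+\varphi(\kappa)$ and their cost tends to $\frac{M+\kappa}{1+\kappa}$.
\end{proposition}
\begin{proof}
In both constructions (G2) follows from Lemma~\ref{lem:seed}(b). We suppress terms $o(n)$ when counting bits.

\emph{Construction 1.} The primary strings on the cubes determine the inputs of the seeds, and hence $v$ on the cubes. With the other primary strings they determine $F_\theta$ on $\Omega_\theta$, and so all of $W$. Their total length is $ML$, which proves (G1).

By \eqref{eq:face}, the values of $v$ on either face of a cube in direction $\theta$ sum to $\tilde w_\theta$. So $F_\theta=\tilde w_\theta$ at the cube's cell in $\Omega_\theta$. Moreover, $v$ sums to zero over the cube, so $\partial_1\cdots\partial_Mv$ vanishes at the cube's cell $i+u{\bf 1}$. Together with step 3, this gives $\partial_\theta F_\theta=0$. That is, every line of $F_\theta$ in direction $\theta$ is a codeword of the code generated by $G$.

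A $\theta$-slab meets each cube in one face or not at all. By Lemma~\ref{lem:seed}(c), its strings determine $v$ on the whole slab. They therefore determine $u$ consecutive entries of each such codeword, and hence all of $F_\theta$. The corrections convert each $\tilde w_\theta$ into $w_\theta$. This proves (G3).

Here $L=u\bar u^{M-1}n$. The secondary strings have total length $(\bar u^M-u^M)n+u^M(1-\Delta)n$, so $\sigma\to M+\kappa-\Delta\kappa^{1-M}$. Each cell lies in $u$ arcs, so $\sum_E|g_E|=u^{M+1}\Delta n$. Hence $\tau\to p(M+\kappa)=\frac{M+\kappa}{1+\kappa}$.

\emph{Construction 2.} Property (G1) follows from Lemma~\ref{lem:seed}(a). For (G3), let the slab be $\{x:x_\theta\in J\}$. The complement of $J$ is an interval of length $\bar u$, so $J$ meets every pair $\{j,j+\bar u\}$ with $j\in P$. Since $|J|=|P|+|P'|$, the number of pairs contained in $J$ equals $|P'\setminus J|$.

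Consider \eqref{eq:mask} at a cell of the slab. Its terms from files other than $W_\theta$ are stored at cells with the same $\theta$th coordinate, so they can be removed. If the pair of $i_\theta$ lies in $J$, then the slab contains all primary strings of cube $i$. They determine the input of that seed and all $b_y(i)$. Thus \eqref{eq:mask} reveals $\sum_c\Lambda_{i_\theta,c}\,a_\theta(c,i_{-\theta},y)$. The strings with $c\in J$ are in the slab. For each $(i_{-\theta},y)$, the remaining strings are therefore found by solving a square Cauchy system. Now $b_y(i)$ is known at every cube cell of the slab, and Lemma~\ref{lem:seed}(c) gives $w_\theta$ for the remaining cubes. This proves (G3).

Here
\[
L=\bar u^Mn+(u-\bar u)\bar u^{M-1}(1-\Delta)n=\bar u^{M-1}\big(u(1-\Delta)+\bar u\Delta\big)n .
\]
The secondary strings have total length $\bar u^M(1-\Delta)n$, so $\sigma\to M+\varphi(\kappa)$. Exactly $\bar u$ arcs contain a given special cell and miss its partner, so $\sum_E|g_E|=\bar u^{M+1}\Delta n$. Hence
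\[
\tau L=pML+\frac{\bar u^Mn}{k}\big(u(1-\Delta)+\bar u\Delta\big)=(pM+1-p)L=\frac{M+\kappa}{1+\kappa}L .\qedhere
\]
\end{proof}

\subsection{Construction for General $(M,r)$}
We now turn a grid code into an MDS code. Privacy is obtained by giving a server only one diagonal of each copy of the grid code, so each cell is handled by a small group of servers. The resulting linear code is only approximately MDS. The next lemma repairs it without altering the systematic symbols, which the servers need in order to form the computed strings.

\begin{lemma}\label{lem:patch}
Let $({\bf c}_1,\dots,{\bf c}_N)$ be a linear array code with $\ell_0$ symbols per server and message $({\bf c}_1,\dots,{\bf c}_K)$. Suppose that, for any $K$ servers, the codewords vanishing on them form a space of dimension at most $(N-K)\ell_1$. Then over a sufficiently large extension field there is a linear MDS array code in which server $j$ stores
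\[
({\bf c}_j,{\bf e}_j)\ \text{ if }j\le K,\qquad\big({\bf c}_j+B_j({\bf e}_1,\dots,{\bf e}_N),\,{\bf e}_j\big)\ \text{ if }j>K .
\]
Here each ${\bf e}_j$ has $\ell_1$ symbols and each $B_j$ is linear. The vectors ${\bf e}_1,\dots,{\bf e}_K$ are new message symbols, and the other ${\bf e}_j$ are linear functions of the whole message.
\end{lemma}
\begin{proof}
Recovery from given $K$ servers means that a determinant is nonzero. This determinant is a polynomial in the coefficients of the $B_j$ and of the ${\bf e}_j$ with $j>K$. It suffices to show that each such polynomial is nonzero, since over a large field their product then has a nonzero value.

Let $\mathcal E$ be the erased servers in $[K]$ and $\mathcal F$ the surviving servers in $[K+1:N]$, so that $|\mathcal E|=|\mathcal F|$. The surviving message symbols are known, and we may take them to be zero. Then ${\bf c}_{\mathcal F}=G_0{\bf c}_{\mathcal E}$ for a square matrix $G_0$ with $\dim\ker G_0\le(N-K)\ell_1$. Choose a linear map $\lambda$ from ${\bf c}_{\mathcal E}$ to $(N-K)\ell_1$ symbols that is injective on $\ker G_0$. Define $({\bf e}_{K+1},\dots,{\bf e}_N)$ to be $\lambda({\bf c}_{\mathcal E})$, with ${\bf e}_{\mathcal E}$ added in the positions of $\mathcal F$. Then $\lambda({\bf c}_{\mathcal E})$ is a linear function of $({\bf e}_1,\dots,{\bf e}_N)$.

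Let $B$ be a linear map into a complement of the image of $G_0$ that is injective on $\lambda(\ker G_0)$. Choose the $B_j$ so that together they add $B\lambda({\bf c}_{\mathcal E})$ to ${\bf c}_{\mathcal F}$. The map $G_0+B\lambda$ is injective. So the surviving servers determine ${\bf c}_{\mathcal E}$, and then ${\bf e}_{\mathcal F}$ determines ${\bf e}_{\mathcal E}$.
\end{proof}

Fix $r\in(0,1)$ and a grid code with storage $\sigma<M/r$ and cost $\tau$. Let $N\to\infty$ with $K/N\to r$.

\cbegin{Construction 3: Nonlinear Joint MDS-Coded PIR Scheme}
\begin{itemize}
\item \textbf{Preparation:} Take $k^M$ copies of the grid code, translate them by all elements of $\mathbb Z_k^M$, and concatenate them. This preserves $\sigma$ and $\tau$. Now all primary strings have a common length $\beta$, all secondary strings have length $(\sigma/M-1)\beta$, and all computed strings have equal length. The file length is $L_0=k^M\beta/M$. By further repetition, $\beta$ can be made divisible by $M$ and by the degree of the field used below. Call $\beta$ bits a \emph{packet}.

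Let $\Gamma=k^{M-1}$ be the number of diagonals, $K_1=\lfloor K/\Gamma\rfloor$ and $K_2=\lfloor(N-K)/\Gamma\rfloor$. A \emph{layout} assigns to each diagonal $K_1$ of the systematic servers $[K]$ and $K_2$ of the parity servers $[K+1:N]$, using no server twice.
\item \textbf{Linear code:} Every server stores $k$ packets for every layout. A server assigned to a diagonal stores one packet for each cell of that diagonal. The $K_1+K_2$ packets of a cell form a codeword of a systematic $[K_1+K_2,K_1]$ MDS code. Unassigned systematic servers store message packets that enter no parity, and unassigned parity servers store zeros. Let $\ell_0$ be $k$ times the number of layouts. Apply Lemma~\ref{lem:patch} with
\[
\ell_1=\Big\lceil\frac{(2\Gamma+\sqrt{\Gamma N})\,\ell_0}{N-K}\Big\rceil .
\]
\item \textbf{Storage System:} Store $T+1$ codewords of the resulting code, called \emph{stages}. In each stage and layout, use $K_1$ copies of the grid code on fresh parts of the files. The $i$th systematic server of a diagonal holds the primary strings of copy $i$ on that diagonal. All other message packets hold raw file bits, equally many from each file.

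In every stage after the first, for each layout and cell, concatenate the $K_1$ secondary strings of that cell from the preceding stage. Pad the result with zeros and add it to the cell's $K_2$ parity packets.
\item \textbf{Query Phase:} For each layout the user independently picks a uniformly random $\theta$-slab. Each assigned server is told the arc that the slab cuts from its diagonal.
\item \textbf{Response Phase:} In every stage and layout, an assigned server returns its packets on that arc. If it is systematic, it also returns the computed string of the arc for its copy, which it can form by (G2). In addition, the servers return all ${\bf e}_j$, all packets of unassigned systematic servers, and the whole last stage.
\end{itemize}
\cend

\begin{proposition}\label{prop:mds}
For large $N$, Construction 3 is a joint MDS-coded PIR scheme. As $T\to\infty$ and then $N\to\infty$ with $K/N\to r$, its download per file bit tends to $\tau+p(M/r-\sigma)$.
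\end{proposition}
\begin{proof}
We first check that the construction is defined. The secondary strings fit into the parity packets because $K_2/K_1\to1/r-1>\sigma/M-1$.

To verify the hypothesis of Lemma~\ref{lem:patch}, suppose that $\nu$ systematic servers are erased and $\nu$ parity servers survive, so $\nu\le\min(K,N-K)$. In a uniformly random layout, let $\xi$ and $\zeta$ count the servers of these two kinds on a fixed diagonal. They are independent hypergeometric variables. Both means lie in $[\nu/\Gamma-1,\nu/\Gamma]$, and each variance is at most the mean. Therefore $\mathbb E|\xi-\zeta|\le1+\sqrt{N/\Gamma}$. Each cell of the diagonal contributes $\max(\xi-\zeta,0)$ to the dimension of the vanishing codewords. The unassigned servers contribute at most $k\Gamma$ per layout. Summing over layouts, the dimension is at most $(2\Gamma+\sqrt{\Gamma N})\ell_0$, as required.

Next we check the MDS property. Nothing is added to the first stage, so any $K$ servers decode its message. By (G1) they obtain its file parts, and hence its secondary strings. They subtract these from the second stage and continue in order. Also by (G1), the files and the messages have the same total length. So every server stores exactly $ML/K$ bits.

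For correctness, the user knows all ${\bf e}_j$ and removes the terms $B_j({\bf e}_1,\dots,{\bf e}_N)$. For each cell of a chosen slab, the systematic packets give the primary strings and the linear part of the parity packets. What remains of the parity packets is the secondary strings of the preceding stage. So (G3) applies to every copy in the first $T$ stages. The raw bits and the last stage are downloaded directly.

For privacy, a server receives one uniform arc for each layout in which it is assigned, and these arcs are independent. This distribution does not depend on $\theta$.

Finally we count the download. In one stage and layout, the packets on the slab and the computed strings have total length
\[
pk^M(K_1+K_2)\beta+K_1(\tau-p\sigma)L_0=K_1L_0\Big(\tau+p\Big(\frac Mr-\sigma\Big)+o(1)\Big).
\]
They yield $K_1L_0$ bits of $W_\theta$. Since $\ell_1=o(\ell_0)$ and fewer than $\Gamma$ systematic servers are unassigned, the ${\bf e}_j$ and the raw bits amount to $o(K_1L_0)$ per stage and layout. The share of the last stage in the download vanishes as $T\to\infty$.
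\end{proof}

\begin{theorem}\label{thm:main}
Let $M\ge2$ and $0<r<1$. Let $\kappa_r$ be the solution of $\varphi(\kappa_r)=M/r-M$, with $\varphi$ as in \eqref{eq:phi}. Along every sequence of parameters with $N\to\infty$ and $K/N\to r$,
\[
\liminf C(M,N,K)\ \ge\ R_{\rm nl}(r)\triangleq\frac{1+\kappa_r}{M+\kappa_r}\ >\ 1-\Big(1-\frac1M\Big)r .
\]
\end{theorem}
\begin{proof}
Take a rational $\kappa\in(0,\kappa_r)$. Then $M+\varphi(\kappa)<M/r$, so for large $n$ the grid codes of Proposition~\ref{prop:grid} can be used in Construction 3. Applying Proposition~\ref{prop:mds} and then letting $n\to\infty$ gives
\[
\limsup\frac1{C(M,N,K)}\le\frac{M+\kappa}{1+\kappa}+\frac{\varphi(\kappa_r)-\varphi(\kappa)}{1+\kappa}.
\]
Letting $\kappa\to\kappa_r$ proves the first inequality. For the second, put $\kappa_0=M/r-M$, so that $R_{\rm lin}(r)=\frac{1+\kappa_0}{M+\kappa_0}$. We have $\kappa_r>\varphi(\kappa_r)=\kappa_0$, and $\frac{1+\kappa}{M+\kappa}$ is strictly increasing in $\kappa$.
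\end{proof}

\subsection{Comparison}
\begin{corollary}\label{cor}
For every $M\ge2$ and $\varepsilon>0$ there is $N_0$ with the following property. If $N\ge N_0$ and $\varepsilon\le K/N\le1-\varepsilon$, then $C(M,N,K)>1-(1-\frac1M)\frac KN$. For these parameters, linear storage codes do not achieve the capacity.
\end{corollary}
\begin{proof}
Otherwise there are counterexamples with $N\to\infty$, and along a subsequence $K/N$ converges to some $r\in(0,1)$. This contradicts Theorem~\ref{thm:main}. The last claim follows from Theorem~\ref{thm:lin}.
\end{proof}

In particular, for fixed $M$ and a fixed code rate, the schemes of~\cite{ST} and the optimal systematic schemes of~\cite{XSLF} are not capacity-achieving once $t$ is large. For example, for $M=2$ and $r=2/3$ we have $\kappa_r=\frac12(1+\sqrt{1+4\Delta})\approx1.1104$, which gives $R_{\rm nl}(2/3)>0.6784$.

Theorem~\ref{thm:lin} does not assume the MDS property. So our codes also beat every linear storage code with the same total storage, on any number of servers. This extends the storage advantage of~\cite{SJ18,TSC} to every $M\ge2$ and every storage overhead greater than one, provided that enough servers are available.

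\begin{remark}
The seed has no linear analogue. For $n=1$, knowing any one $w_\theta$ forces one of $v_{\bf 0},v_{\bf 1}$ to vanish, so the two are conditionally independent. Hence
\[
I(v_{\bf 0};v_{\bf 1})=\Delta>0=I(v_{\bf 0};v_{\bf 1}\mid w_1)+I(v_{\bf 0};v_{\bf 1}\mid w_2)+I(w_1;w_2).
\]
This violates Ingleton's inequality, which linear functions of uniform data satisfy. That inequality was used in~\cite{SJ18} to bound linear schemes for two files and two servers.
\end{remark}

\section{Conclusion}\label{sec:end}
The value $1-(1-\frac1M)\frac KN$ bounds the retrieval rate of every linear joint MDS code, but it does not bound the capacity of joint MDS-coded PIR. Nonlinear MDS codes exceed it for every $M\ge2$ and every code rate in $(0,1)$ when $N$ is large, and they exceed it at $(M,N,K)=(2,6,4)$.

The exact capacity remains open. Our gap decreases exponentially with $M$, since $\Delta\sim4^{-M}\log_2e$, and we do not know whether the true gap does. We also do not know whether nonlinear codes help in the smallest case $(M,N,K)=(2,3,2)$.

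\end{document}
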